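# A short proof of the asymptotic boundaries for hierarchical clustering in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borysov, Hannig and Marron described the trees that single, average and Ward's linkage build from two Gaussian samples of growing dimension. We derive their signal vs noise boundaries from one tail bound, one formula for a mean, and an identity that reduces Ward's distance to distances between points. Their two theorems are false in some parameter ranges as printed, so we give counterexamples and prove corrected statements. The proof needs no condition on the coordinates of the mean vectors. It also closes the gap they left between two behaviors of Ward's linkage.

*AMS subject classification:* 62H30

*Keywords:* Hierarchical clustering, Linkage function, Gaussian mixture

## 1. Introduction

Hierarchical clustering is routinely applied to data with thousands of variables. For such data the tree reflects the spread of the groups as well as their locations. A diffuse group may never appear as a cluster, because its points are absorbed one at a time by a tighter group. Borysov, Hannig and Marron [2] gave boundaries between recovery and absorption for two spherical Gaussian samples. Their Theorem 1 treats single and average linkage, and their Theorem 2 treats Ward's linkage.

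The proofs in [2] use three tail lemmas and a condition on the fourth powers of the coordinates of the means. For Ward's linkage they also enumerate four families of subclusters and expand a noncentral chi-squared rate function. This paper gives a shorter route. The fluctuation of Ward's distance between clusters of sizes $s$ and $t$ is at most $4\min(s,t)$ times the largest fluctuation between two points. Absorption concerns only $t=1$, so a single comparison of two numbers proves it for all three linkages.

The statements in [2] cannot be proved word for word, because parts of them are false. Section 5.1 lists every change and says what remains undecided.

Section 2 fixes notation and Section 3 illustrates the argument. Section 4 reviews asymptotic settings and earlier work. The theorems are in Section 5 and concluding remarks are in Section 6. Appendix A contains the proofs and Appendix B the counterexamples.

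## 2. Clustering

The algorithm starts from $N$ singletons. At each of $N-1$ steps it merges the two closest clusters, with ties broken arbitrarily.

### 2.1. Linkage functions

Let $S,T$ be disjoint clusters with sizes $s,t$ and centroids $\bar S,\bar T$. We write $\operatorname{av}$ for an arithmetic mean. The distance $D(S,T)$ is one of the following.

1. Single linkage: $\min_{z\in S,z'\in T}\|z-z'\|$.
2. Average linkage: $\operatorname{av}_{z\in S,z'\in T}\|z-z'\|$.
3. Ward's linkage [13]: $\sqrt{2st/(s+t)}\,\|\bar S-\bar T\|$.

In dimension $d$ we work with the *height* $H=D^2/(2d)$, which gives the same tree. Ward's height is

$$W(S,T)=\frac{st}{s+t}\,\frac{\|\bar S-\bar T\|^2}{d}=\frac{SS(S\cup T)-SS(S)-SS(T)}{d},\tag{1}$$

where $SS(S)=\sum_{z\in S}\|z-\bar S\|^2$. For two points, all three heights equal $W(z,z')=\|z-z'\|^2/(2d)$.

## 3. Motivating example

Apply Ward's linkage to 10 points from $N_d(\vec 0,I_d)$ and 20 points from $N_d(0.7\cdot\mathbb 1_d,10I_d)$. Two diffuse points have expected height 10, with standard deviation $10\sqrt{2/d}$. A diffuse point and a fixed set of $s$ points containing the whole tight sample have expected height $10-41/(s(s+1))$.

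Absorption therefore has an advantage, which shrinks to about $0.05$ at the last contested step, $s=28$. For $d=10^4,10^5,10^6$ the standard deviation is $0.14$, $0.045$ and $0.014$. The frequencies of complete absorption reported in [2, Table B.2] are $0$, $0.702$ and $1$. The change occurs where the advantage meets the noise of a *pair of points*, and the proof follows this comparison.

## 4. Asymptotics

All limits are taken as $d\to\infty$. Three settings are relevant.

1. *Fixed sample size.* Hall, Marron and Neeman [7] showed that rescaled distances become deterministic. This setting is included in the next two.
2. *$\log N=o(d)$.* All distances between points concentrate simultaneously. Our treatment of recovery by single and average linkage keeps the comparison used in [2]. Similar arguments appear in [5, 9].
3. *$N=o(d)$.* All of Ward's distances concentrate simultaneously. We retain a crude form of the union bound over subclusters from [2], but do not need it for the absorption steps.

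Kimes et al. [10] use the lemmas of [2] to study recovery by Ward's linkage. Egashira, Yata and Aoshima [4] study the behaviors of [2] under milder distributional assumptions and for more than two populations; we have not compared their rate conditions with ours. Recovery by Ward's method under strong separation is proved in [6, 14].

## 5. Asymptotic boundaries in clustering behavior

Let $\mathbf X$ consist of $n\ge2$ points from $N_d(\vec\mu_1,\sigma_1^2I_d)$ and $\mathbf Y$ of $m\ge2$ points from $N_d(\vec\mu_2,\sigma_2^2I_d)$, all independent. The constants $0<\sigma_1\le\sigma_2$ are fixed, while the means and sample sizes may depend on $d$. If $\sigma_1=\sigma_2$, label the samples so that $n\le m$. Put

$$N=n+m,\quad \delta=\sigma_2^2-\sigma_1^2,\quad \mu^2=\frac{\|\vec\mu_1-\vec\mu_2\|^2}{d},\quad \varepsilon=\sqrt{\frac{\log N}{d}},\quad \varepsilon_m=\sqrt{\frac{\log m}{d}}.$$

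We write $a\ll b$ for $a/b\to0$, and *whp* for "with probability tending to one".

We say that $\mathbf X$ is *completed first* if the first $n-1$ steps merge its points into one cluster. A later step is an *attachment* if it joins a single point of $\mathbf Y$ to the cluster containing $\mathbf X$. The behaviors of [2] are as follows.

- **(A)** The last step joins $\mathbf X$ and $\mathbf Y$.
- **(B)** $\mathbf X$ is completed first and all later steps are attachments.
- **(AB)** $\mathbf X$ is completed first, step $n$ is an attachment, and some later step joins two points of $\mathbf Y$.

**Theorem 1** (*Single and average linkage*). *Suppose $\log N=o(d)$. If $\delta>0$, then $\mathbf X$ is completed first whp. Moreover:*

(a) *If $\liminf\mu^2>\delta$, then* (A) *holds whp.*

(b) *If $\limsup\mu^2<\delta$, then* (B) *holds whp for single linkage. It holds whp for average linkage provided $n/N\gg\varepsilon$.*

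(c) *If $\limsup\mu^2<\delta$ and $n/N\ll\varepsilon$, then* (AB) *holds whp for average linkage.*

The two linkages differ only for very unbalanced samples. There the absorbed points eventually dominate the average, and the advantage of an attachment is lost in the noise. For Ward's linkage this happens sooner.

**Theorem 2** (*Ward's linkage*). *Suppose $N=o(d)$. If $\delta>0$, then $\mathbf X$ is completed first whp. Moreover:*

(a) *If $\liminf n\mu^2>\delta$ and $\mu^2\gg\varepsilon$, then* (A) *holds whp.*

(b) *If $\limsup n\mu^2<\delta$ and $n/N^2\gg\varepsilon$, then* (B) *holds whp.*

(c) *If $\limsup n\mu^2<\delta$, $m\to\infty$ and $n/N^2\ll\varepsilon_m$, then whp neither* (A) *nor* (B) *holds. If also $n\varepsilon\to0$, then* (AB) *holds whp.*

In [2] the sizes are $n\sim d^\alpha$ and $m\sim d^\beta$ with $0<\alpha,\beta<1$. The condition $\mu^2\gg\varepsilon$ in (a) is then automatic if $\alpha<1/2$ or if $\liminf\mu^2>0$. Also $n/N^2\asymp d^{-\max(2\alpha,\,4\beta-2\alpha)/2}$. Hence, when $\limsup n\mu^2<\delta$,

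$$P[(\mathrm B)]\to\begin{cases}1&\text{if }\max(2\alpha,\,4\beta-2\alpha)<1,\\ 0&\text{otherwise.}\end{cases}\tag{2}$$

For equal means, [2] obtained (B) under the stronger condition $\max(2\alpha+\beta,\,5\beta-2\alpha)<1$ and conjectured that (B) fills the remaining gap. By (2), this is true everywhere except on the critical boundary itself.

### 5.1. Relation to the published statements

We drop assumption (5) of [2] on the coordinates of the means. We also drop the requirement of polynomial rates in Theorem 2. In Theorem 2(b) and (c) we read the printed $\liminf$ as $\limsup$, in agreement with the caption of Fig. 4 in [2].

Five further changes are needed. Each item refers to the example with the same number in Appendix B.

1. Theorem 1 of [2] assumes $N=o(e^{d/2})$, which is insufficient. We use $\log N=o(d)$, the condition given in the discussion of that theorem.
2. Theorem 1(b) of [2] has no condition on $n/N$. Without one it is false for average linkage.
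3. Theorem 2(a) of [2] omits $\mu^2\gg\varepsilon$. It then has counterexamples for every $\alpha>1/2$.
4. For unequal means, Theorem 2(b) of [2] claims (B) when $3\beta-2\alpha<1$. The correct region is (2).
5. Theorem 2(c) of [2] also claims (AB) when $\alpha\ge1/2$. If (AB) means only that $\mathbf X$ is completed first and neither (A) nor (B) occurs, our Theorem 2 proves the whole claim. If step $n$ must be an attachment, as in the proof in [2], the claim is true for $\alpha<1/2$ and false for $\alpha\ge1/2$.

We do not classify all the parameters excluded in items 1–3. In addition, [2] does not say which sample supplies $n$ when the variances are equal. We prove Theorem 2(a) with $n$ the smaller size. This choice is immaterial when $\liminf\mu^2>0$.

## 6. Conclusions

The three linkages share one mechanism of absorption. The smallest expected advantage of an attachment has order $1$ for single linkage, $n/N$ for average linkage and $n/N^2$ for Ward's linkage. Absorption runs to the end when this advantage dominates the largest fluctuation between two points.

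In parts (a) and (b), normality enters only through Lemma 1. The exact boundary of behavior (A) for Ward's linkage when $\mu^2=O(\varepsilon)$ is not determined here.

## Appendix A. Proofs

Sections A.1 and A.2 prove everything except parts (c). Those parts require a pair of points that is unusually close. Upper bounds on fluctuations, including those in [2], cannot produce such a pair, so Section A.3 supplies one.

### A.1. Means and fluctuations

For fixed disjoint nonempty sets of observations, put $w(S,T)=E\,W(S,T)$ and $\xi(S,T)=W(S,T)-w(S,T)$. Set $\xi(z,z)=0$, and let $\xi^*$ be the maximum of $|\xi(z,z')|$ over pairs of points. For clusters chosen by the algorithm, $w$ and $\xi$ denote these same functions evaluated at those clusters.

If $S,T\subseteq\mathbf X$, then $w(S,T)=\sigma_1^2$. Suppose instead that $T\subseteq\mathbf Y$ and that $S$ contains exactly $k$ points of $\mathbf X$. Then $\bar S-\bar T$ has mean $(k/s)(\vec\mu_1-\vec\mu_2)$, and each coordinate has variance $\sigma_2^2(1/s+1/t)-k\delta/s^2$. Therefore

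$$w(S,T)=\sigma_2^2+\frac{kt\,(k\mu^2-\delta)}{s(s+t)}.\tag{A.1}$$

The following is a standard chi-squared estimate (compare [1]). Stating it for the relative error makes it independent of the means.

**Lemma 1.** *For fixed $S,T$ and $0<x\le1$,*

$$P(|W/w-1|>x)\le2e^{-dx^2/16},\qquad \operatorname{Var}(W/w)\le4/d.$$

**Proof.** The vector $\bar S-\bar T$ is a spherical Gaussian. So $W/w=Q/q$, where $Q=\|v+G\|^2$, $v$ is fixed, $G\sim N_d(\vec0,I_d)$ and $q=d+\|v\|^2$. For $|\lambda|\le1/4$,

$$\log Ee^{\lambda(Q-q)}=\frac d2\bigl[-\log(1-2\lambda)-2\lambda\bigr]+\frac{2\lambda^2\|v\|^2}{1-2\lambda}\le4\lambda^2q.$$

Apply Markov's inequality with $\lambda=\pm x/8$ and use $q\ge d$. Finally, $\operatorname{Var}Q=2d+4\|v\|^2\le4q$. □

There are at most $N^2$ pairs of points and at most $3^N$ pairs of disjoint sets. The union bound gives

$$\max_{z\ne z'}|W/w-1|=O_P(\varepsilon),\quad \xi^*=O_P\bigl((1+\mu^2)\varepsilon\bigr)\qquad\text{if }\log N=o(d),\tag{A.2}$$

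$$\max_{S,T}|W/w-1|=o_P(1)\qquad\text{if }N=o(d).\tag{A.3}$$

The next lemma is the centered form of a classical expression for Ward's distance; see [12].

**Lemma 2.** *For all disjoint nonempty $S,T$,*

$$\xi(S,T)=\frac{st}{s+t}\Bigl(2\operatorname{av}_{S\times T}\xi-\operatorname{av}_{S\times S}\xi-\operatorname{av}_{T\times T}\xi\Bigr).$$

*In particular, $|\xi(S,T)|\le4\min(s,t)\,\xi^*$.*

**Proof.** If $\sum_z a_z=0$, expanding the squares gives

$$\Bigl\|\sum_z a_zz\Bigr\|^2=-\frac12\sum_{z,z'}a_za_{z'}\|z-z'\|^2.$$

Take $a_z=1/s$ on $S$ and $a_z=-1/t$ on $T$, and subtract expectations. □

### A.2. Behaviors (A) and (B)

By (A.1), the expected heights for pairs of points of types $\mathbf{XX}$, $\mathbf{XY}$ and $\mathbf{YY}$ are

$$\sigma_1^2,\qquad \sigma_2^2+(\mu^2-\delta)/2,\qquad \sigma_2^2.\tag{A.4}$$

For single and average linkage, $H(S,T)$ lies between the smallest and largest values of $W(z,z')$ on $S\times T$.

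**Proof that $\mathbf X$ is completed first when $\delta>0$.** Suppose that all merges so far were inside $\mathbf X$ and that $\mathbf X$ is incomplete. A pair of clusters inside $\mathbf X$ is then available, and it has $w=\sigma_1^2$. By (A.1), every available pair involving a point of $\mathbf Y$ has $w\ge\sigma_1^2+\delta/2$. So (A.3) forces Ward's next merge to be inside $\mathbf X$, whp at all such steps simultaneously. For the other two linkages, use (A.2) and the same gap in (A.4). □

**Proof of Theorem 1(a).** By (A.2) and (A.4), whp every distance within a sample is smaller than every distance between the samples. Among three or more unmixed clusters, two belong to the same sample. Hence the first mixed merge is the last step. □

**Proof of Theorem 2(a).** Put $\kappa=\mu^2-\delta/n$. For some constant $c>0$ and all large $d$, we have $n\kappa\ge c$ and $\kappa\ge c\mu^2$. Since $\mu^2\gg\varepsilon$ and $\varepsilon\to0$, (A.2) gives $\xi^*<\kappa/16$ whp.

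Suppose the first mixed merge joins $S\subseteq\mathbf X$ and $T\subseteq\mathbf Y$, and is not the last step. If $\delta>0$ we may assume $S=\mathbf X$, since $\mathbf X$ is completed first. So whether or not $\delta=0$, (A.1) gives

$$w(S,T)=\sigma_2^2+\frac{st}{s+t}\,\kappa\ge\sigma_2^2+\frac{r\kappa}{2},\qquad r=\min(s,t).$$

Call two current clusters from the same sample a *rival pair*. At least one rival pair exists, and each has $w=\sigma_2^2$.

If $r\ge n$, then $w(S,T)\ge\sigma_2^2+c/2$. By (A.3), every rival pair is closer than $S$ and $T$.

If $r<n$, a cluster of size $r$ among $S,T$ is not a whole sample. Indeed, it could only be $T=\mathbf Y$ with $m<n$; then $\delta>0$, so $S=\mathbf X$ and the step is the last. That cluster therefore belongs to a rival pair. By Lemma 2, the height of this pair is at most

$$\sigma_2^2+4r\xi^*<\sigma_2^2+r\kappa/2-4r\xi^*\le W(S,T).$$

Both cases contradict the choice of $S$ and $T$. □

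**Proof of Theorems 1(b) and 2(b).** Here $\delta>0$ and $\mu^2$ is bounded. So $\mathbf X$ is completed first whp, and $\xi^*=O_P(\varepsilon)$. Suppose the current clusters are a set $M\supseteq\mathbf X$ of size $s$ and at least two single points of $\mathbf Y$. For any two of these points,

$$H(y,y')\ge\sigma_2^2-\xi^*,\qquad H(M,y)\le\sigma_2^2-g(s)+4\xi^*,\tag{A.5}$$

where for single, average and Ward's linkage respectively

$$g(s)=\frac{\delta-\mu^2}{2},\qquad g(s)=\frac{n(\delta-\mu^2)}{2s},\qquad g(s)=\frac{n(\delta-n\mu^2)}{s(s+1)}.$$

The first case follows from (A.4). The second follows from (A.4) and Jensen's inequality $H(M,y)\le\operatorname{av}_{z\in M}W(z,y)$. The third is (A.1) and Lemma 2 with $t=1$.

In each case the hypotheses give $\min_{n\le s<N}g(s)\gg\varepsilon$. Thus whp $g(s)>5\xi^*$ for all these $s$. By induction, every step after the completion of $\mathbf X$ is an attachment. □

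### A.3. The intermediate behavior

The next proof uses the familiar fact that the edges of a regular graph cannot be covered by fewer than half of its vertices.

**Lemma 3.** *Suppose $m\to\infty$ and $\log m=o(d)$. Then whp every set of at least $3m/4$ points of $\mathbf Y$ contains two points with $W(y,y')\le\sigma_2^2(1-\varepsilon_m/5)$.*

**Proof.** Standardize the points of $\mathbf Y$ to $V_1,\dots,V_m\sim N_d(\vec0,I_d)$. Join $i$ and $j$ by an edge if the cosine of the angle between $V_i$ and $V_j$ exceeds $\varepsilon_m/4$. By rotation invariance, given $V_i$ the degree of $i$ is binomial with parameters $m-1$ and $p=P(G_1/\|G\|>\varepsilon_m/4)$. For large $d$,

$$p\ge P\bigl(G_1>\tfrac12\sqrt{\log m}\bigr)\,P\bigl(G_2^2+\dots+G_d^2\le2d\bigr)=m^{-1/8+o(1)}.$$

By Hoeffding's inequality [8], all degrees are within 5% of $\nu=(m-1)p$, except with probability at most $2m\,e^{-(m-1)p^2/200}\to0$. There are then at least $0.475\,m\nu$ edges, while any $0.45m$ vertices meet at most $0.4725\,m\nu$ of them.

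Call $j$ *atypical* if $\bigl|\|V_j\|^2-d\bigr|>4\sqrt d$. These events are independent, and each has probability at most $1/8$ by Chebyshev's inequality. So whp at most $m/5$ vertices are atypical.

Given a set of at least $3m/4$ vertices, delete its complement and all atypical vertices. At most $0.45m$ vertices are deleted, so an edge survives. For this edge and large $d$,

$$\frac{W}{\sigma_2^2}\le1+\frac4{\sqrt d}-\frac{\varepsilon_m}{4}\Bigl(1-\frac4{\sqrt d}\Bigr)\le1-\frac{\varepsilon_m}{5},$$

because $d^{-1/2}\ll\varepsilon_m$. □

Suppose $\mathbf X$ is completed first, and call the next $\lfloor m/8\rfloor$ steps *early*. Each step uses at most two singletons, so at least $3m/4$ singletons of $\mathbf Y$ are available at every early step. By Lemma 3, whp

$$\text{every early step has height at most }\sigma_2^2(1-\varepsilon_m/5).\tag{A.6}$$

We show that (A) and (B) each conflict with (A.6).

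**Lemma 4.** *For Ward's linkage, suppose $\delta>0$, $N=o(d)$, $m\to\infty$ and $m(n\mu^2-\delta)/N\le Cd^{-1/2}$ for a constant $C$. Then $P[(\mathrm A)]\to0$.*

**Proof.** Ward's merge heights never decrease. This follows by applying the Lance–Williams identity [11] to a closest pair $S,T$ and any other cluster $U$ of size $u$:

$$(s+t+u)\,W(S\cup T,U)=(s+u)W(S,U)+(t+u)W(T,U)-uW(S,T).$$

Under (A), every height is therefore at most $W(\mathbf X,\mathbf Y)$. By (A.1) and Lemma 1, this is at most $\sigma_2^2+O_P(d^{-1/2})$. Together with (A.6), this bounds the average of the $m-1$ heights inside $\mathbf Y$ by $\sigma_2^2(1-\varepsilon_m/45)+O_P(d^{-1/2})$.

By (1), however, these heights sum to $SS(\mathbf Y)/d$, and $SS(\mathbf Y)/\sigma_2^2\sim\chi^2_{d(m-1)}$. Their average is thus $\sigma_2^2+O_P(d^{-1/2})$. Since $d^{-1/2}\ll\varepsilon_m$, the two estimates are whp incompatible. □

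**Proof of Theorems 1(c) and 2(c).** Let $\theta=n/N$ for average linkage and $\theta=n/N^2$ for Ward's linkage. In both cases $m\to\infty$ and $\theta\ll\varepsilon_m$; for average linkage, note that $m\sim N$. For $y\in\mathbf Y$ put

$$\rho_y=\frac1N\sum_z|\xi(z,y)|+\frac1{N^2}\sum_{z,z'}|\xi(z,z')|,$$

with sums over all observations. Since $\mu^2$ is bounded, Lemma 1 gives $E\rho_y=O(d^{-1/2})$. Hence $\bar\rho=\operatorname{av}_{y\in\mathbf Y}\rho_y=O_P(d^{-1/2})$.

There is a constant $C$ such that, for every $M\supseteq\mathbf X$ with $|M|\ge N/17$ and every $y\notin M$,

$$H(M,y)\ge\sigma_2^2-C(\theta+\rho_y).\tag{A.7}$$

For Ward's linkage this follows from (A.1) and the identity in Lemma 2. For average linkage it follows from (A.4) and

$$H(M,y)-\sigma_2^2\ge2\sigma_2\operatorname{av}_{z\in M}\bigl(\sqrt{W(z,y)}-\sigma_2\bigr)\ge-2\operatorname{av}_{z\in M}\bigl|W(z,y)-\sigma_2^2\bigr|.$$

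Under (B) and for large $m$, the later half of the early steps attach at least $m/17$ distinct points, each to a cluster of size at least $N/17$. One of these points has $\rho_y\le17\bar\rho$. By (A.7), its step has height at least $\sigma_2^2-o_P(\varepsilon_m)$, contrary to (A.6). So (B) fails whp. For Ward's linkage, (A) fails whp by Lemma 4.

Finally, apply (A.5) with $s=n$. We have $g(n)\gg\varepsilon$ for average linkage, and also for Ward's linkage if $n\varepsilon\to0$. In these cases step $n$ is whp an attachment. The first later step that is not an attachment must join two points of $\mathbf Y$, which gives (AB). □

## Appendix B. Counterexamples to the published statements

Take $\sigma_1^2=1/2$, $\sigma_2^2=1$, $\vec\mu_1=\mu\mathbb 1_d$ and $\vec\mu_2=\vec0$. In each example $\mu$ is bounded, so assumption (5) of [2] holds.

**Example 1.** Let $\mu=0$, $n=2$ and $m=2\lceil e^{d/4}\rceil$, so that $N=o(e^{d/2})$. By Cramér's theorem, $P(\chi_d^2\le0.4d)=e^{-(c+o(1))d}$ with $c=(0.4-1-\log0.4)/2<1/4$. Hence whp one of $m/2$ disjoint pairs in $\mathbf Y$ has $W\le0.4$. The pair forming $\mathbf X$ has $W\to1/2$ in probability. So whp $\mathbf X$ is not completed first, and (B) fails.

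**Example 2.** Let $\mu=0$, $n=2$ and $m=d$. By Theorem 1(c), average linkage has behavior (AB) whp, whereas [2] claims (B).

**Example 3.** Let $1/2<\alpha<1$, $\beta=\alpha-1/2$ and $n\mu^2=1>\delta$. Then $m(n\mu^2-\delta)/N=O(d^{-1/2})$, so Lemma 4 gives $P[(\mathrm A)]\to0$. This example also applies to Theorem 1 of the preprint [10].

**Example 4.** Let $\alpha=0.1$, $\beta=0.35$ and $n\mu^2=1/4$. Then $3\beta-2\alpha<1<4\beta-2\alpha$. Theorem 2(c) gives (AB) whp, whereas [2] claims (B).

**Example 5.** Let $\mu=0$, $1/2\le\alpha<1$ and $0<\beta<1$, with $m$ even. Split $\mathbf Y$ into two fixed halves. Let $y,y'$ be the points of smallest norm in the two halves, with norms $R,R'$ and angle $\phi$ between them. The angle is independent of $(R,R')$, and $\sqrt d\cos\phi$ is asymptotically standard normal.

A 1-Lipschitz function of a standard Gaussian vector has variance at most one [3]. Since $R$ and $R'$ are identically distributed functions of this kind, $R-R'=O_P(1)$. Also $R/\sqrt d\to1$ in probability, by the chi-squared bound in Lemma 1 and a union bound. Put $L=\frac n{n+1}\min(R,R')^2$. Since $d/n=O(\sqrt d)$, there is a constant $K>0$ such that, with probability at least $1/2$ for large $d$,

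$$RR'\ge d/2,\qquad (R^2+R'^2)/2\le L+K\sqrt d.$$

Independently, $\sqrt d\cos\phi>2K+2$ with probability bounded away from zero. When both events occur, $d\,W(y,y')\le L-\sqrt d$.

On the other hand, conditioning on $\bar{\mathbf X}$ gives $\max_{z\in\mathbf Y}|\langle z,\bar{\mathbf X}\rangle|=O_P\bigl(\sqrt{d\log m/n}\bigr)$. Hence $d\min_{z\in\mathbf Y}W(\mathbf X,z)\ge L-o_P(\sqrt d)$. With probability bounded away from zero, step $n$ is therefore not an attachment.
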